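# Almost-Sure Reachability in Stochastic Multi-Mode Systems Is Undecidable in the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic multi-mode system, a controller repeatedly picks a mode and a duration, and the state moves for that long at a rate drawn from the mode's compactly supported distribution. The almost-sure reachability problem asks whether the system can be steered, with probability one and without leaving a safety set, from every safe state to every neighborhood of every other. Somenzi, Touri and Trivedi showed that for bounded, open, connected safety sets the answer depends only on the mean rates and can be computed from them in polynomial time. We prove that the problem is undecidable when the safety set is the positive orthant of $\mathbb R^n$, $n\ge 25$. This holds for finitely supported modes of which only two are noisy, and even when the whole system is fixed except for one deterministic rate vector. We also give exact criteria for three other unbounded safety sets: the half-line; a half-space, for finitely supported modes; and the whole space, when the means and atoms of the modes span a subspace of codimension at most two.

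## 1 Introduction

Constant-rate multi-mode systems are among the few hybrid models that admit efficient planning. They have no guards, no resets and no minimum dwell time, and reachability inside an open convex safety set reduces to linear programming [1]. Somenzi, Touri and Trivedi [14] made the rates random in order to model noisy low-level controllers. They asked which open safety sets and which modes allow the system to travel almost surely between any two safe states, up to arbitrary precision.

For bounded connected sets they found that the noise is irrelevant: the property holds exactly when the mean rates positively span the space. For unbounded sets they showed that this condition is sufficient but not necessary, and they gave no criterion. Unbounded sets arise whenever the variables are resources, such as stocks or buffer levels, whose only constraint is to remain positive.

Our main result is that no effective criterion exists. Almost-sure reachability is undecidable in the positive orthant of any dimension $n\ge25$, and its positive instances are not even recursively enumerable. Thus the problem is in polynomial time for noisy systems in a box and for noise-free systems in the orthant, but undecidable for noisy systems in the orthant.

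The model appears to offer no way of forcing a discrete computation. The safety set is open and convex, and every mode can be run at every state for an arbitrarily short time. The controller can therefore execute fractions of different instructions in any order.

We obtain discreteness from the noise. Consider a gambler who wants to *lose* money, and whose stake is doubled or halved by a fair coin. Staking a fraction $\theta$ of the wealth changes its expected logarithm by
$$\tfrac12\log\bigl(1+\theta(1-\theta)/2\bigr).$$
This is positive unless $\theta=0$ or $\theta=1$. In our system the controller must gamble away a surplus in order to reach the target, so it must repeatedly stake nearly everything. It can gather everything in one place only by completing a step of a prescribed computation.

We complement this with three positive results.

- On the half-line, reachability is determined by the signs of the means and of certain logarithmic moments (Theorem 3).
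- In $\mathbb R^n$, if the means and atoms span a subspace of codimension at most two, it holds exactly when the supports positively span. Two cannot be replaced by three (Theorem 5 and Example 2).
- For finitely supported rational modes, the problem is in polynomial time in $\mathbb R^n$ and in a half-space (Corollary 2).

Earlier undecidability results for related models use features that are absent here. Krishna *et al.* [10] prove undecidability for deterministic multi-mode systems using non-convex obstacle configurations, and decidability when all the polyhedral obstacles are closed. Blondin, Offtermatt and Sansfaçon-Buchanan [3] encode zero tests in temporal specifications. Bouyer *et al.* [4] treat stochastic hybrid systems with guards. Gamarnik [7] proves that stability of lattice walks in the orthant is undecidable, but there the step law depends on which coordinates vanish. Allowing fractional steps usually removes such hardness, as it does for continuous Petri nets [6].

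Logarithmic growth criteria go back to Kelly [8]. Ranade and Sahai [12] use them for scalar control with random actuation gains, and they also underlie the policies of [14]. Our reduction starts from Rote's undecidability theorem for a fixed probabilistic automaton [13]. Blondel and Tsitsiklis [2] earlier used restarts of such an automaton to make a critical growth rate undecidable. Peres, Popov and Sousi [11] study the recurrence of walks that choose among step laws without rescaling them, and we use Lyapunov functions of the same classical types. Kordabad *et al.* [9] show that polynomial certificates for almost-sure reachability can be incomplete. For the controlled systems considered here, our theorem rules out every sound and complete family of finite, algorithmically checkable certificates.

Sections 2 and 3 contain the background and the statement of the main theorem. Section 4 treats the half-line, where the gambling mechanism first appears. Section 5 proves undecidability, Section 6 covers the whole space and half-spaces, and Section 7 lists what remains open.

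## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $B(x,r)$ for the open ball, $e_j$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Vectors are compared coordinatewise.

A set $V\subseteq\mathbb R^n$ *positively spans* if for each $v\ne0$ some $b\in V$ has $v\cdot b>0$. By compactness of the sphere, a finite subset of $V$ then positively spans, and each $\pm e_j$ is a nonnegative combination of that subset. Hence every $y$ is such a combination, with coefficients that are continuous in $y$ and are $O(\|y\|)$.

### 2.1 Martingales

Besides optional stopping and the laws of large numbers, we use the following standard facts (see [5] for background).

- **Maximal inequality.** A nonnegative supermartingale satisfies $P(\sup_k Z_k\ge t)\le E(Z_0)/t$.
- **Optional skipping.** Select terms from an i.i.d. sequence, deciding on each term before seeing it. The selected terms, continued by fresh samples if there are finitely many, are i.i.d. with the same law.
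- **Descent.** A random walk whose steps are bounded above, are not identically zero, and have mean in $[-\infty,0]$ is almost surely unbounded below.

**Lemma 1.** *Let $U_k$ be i.i.d., bounded and of positive mean. Let $\lambda_k\in[0,1]$ be determined by the past, of which $U_k$ is independent. Then the partial sums of $\sum_k\lambda_kU_k$ are almost surely bounded below.*

*Proof.* Choose $\alpha>0$ with $E(e^{-\alpha U_1})\le1$. By convexity, $E(e^{-\alpha\lambda U_1})\le 1$ for all $\lambda\in[0,1]$. Apply the maximal inequality to $\exp(-\alpha\sum_{i\le k}\lambda_iU_i)$. ∎

### 2.2 Probabilistic Automata

Let $\Delta$ be the set of probability vectors in $\mathbb R^m$. A *probabilistic automaton* over $\Sigma=\{0,\dots,q-1\}$ is a family $(A_a)_{a\in\Sigma}$ of rational column-stochastic $m\times m$ matrices. For a possibly empty word $w=w_1\cdots w_l$, put $A_w=A_{w_l}\cdots A_{w_1}$. The word $w$ is *accepted from* $u_0\in\Delta$ if the first coordinate of $A_wu_0$ exceeds $1/m$.

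**Theorem 1** (Rote [13, Theorem 1(b),(d)]). *For $(m,q)=(7,6)$, and also for $(m,q)=(28,2)$, there is a fixed automaton for which it is undecidable, given a rational $u_0\in\Delta$, whether some word is accepted from $u_0$.*

Accepted words can be searched for. So the set of $u_0$ from which no word is accepted is not recursively enumerable.

## 3 Problem Formulation

We use the model of [14]. A *stochastic multi-mode system* (SMMS) is a finite set $\mathcal M=\{\mu_1,\dots,\mu_\gamma\}$ of compactly supported distributions on $\mathbb R^n$, called *modes*. We write $\bar\mu$ for the mean of $\mu$, and $L$ for a positive bound on the norms of all rates. A point mass is a *deterministic* mode, which we identify with its rate vector. Other modes are *noisy*.

**Definition 1** (Policy). At step $k$, a *policy* chooses a mode and a duration $d(k)\ge0$ as measurable functions of the past. A rate $\eta_{k+1}$ is then drawn afresh from that mode, and the state moves along a straight segment from $y(k)$ to
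$$y(k+1)=y(k)+d(k)\,\eta_{k+1}.$$
A policy stops by choosing duration zero forever.

**Definition 2** ($\varepsilon$-reachability). A run *safely reaches* a set if some $y(k)$ lies in that set and all preceding segments lie in the safety set $S$. The system has the *$\varepsilon$-reachability property in $S$* if, for all $x_s,x_t\in S$ and $\varepsilon>0$, some policy started at $x_s$ safely reaches $B(x_t,\varepsilon)$ almost surely.

Multiplying the initial state and all durations by a positive constant multiplies the whole run by that constant. We use this scaling repeatedly.

**Problem 1.** For an unbounded safety set $S$, decide whether a given SMMS has the $\varepsilon$-reachability property in $S$.

Call a nonempty set $S\subseteq[0,\infty)^n$ *orthant-like* if $y\in S$ and $y'\ge y$ imply $y'\in S$. The open and the closed positive orthant are examples. Our main result is the following.

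**Theorem 2.** *For every $n\ge25$ there is an $n$-dimensional SMMS $\mathcal M_0$ with rational rates that has the following properties.*

a. *All modes but two are deterministic, and each of those two is uniform on at most six points. For $n\ge 63$, two points each suffice.*

b. *For every orthant-like $S$, the set of $v\in\mathbb Q^n$ such that $\mathcal M_0\cup\{v\}$ has the $\varepsilon$-reachability property in $S$ is not recursively enumerable. In particular, it is undecidable.*

Two simple necessary conditions will be used for the positive results.

**Lemma 2.** *Suppose that $\mathcal M$ has the $\varepsilon$-reachability property in a nonempty open set $S$. Then the union of the supports positively spans. If also $S\subseteq\{y:y_1>0\}$, then the mean of some mode has a positive first coordinate.*

*Proof.* If the first claim fails, some nonzero linear function never increases along runs. If the second fails, $y_1(k)$ is a nonnegative supermartingale under every safe policy. It then attains a given level above $y_1(0)$ with probability less than one. In both cases a small ball near the starting point cannot be reached almost surely. ∎

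## 4 One-Dimensional Dynamics

Suppose that the support of a mode $\mu$ on $\mathbb R$ has minimum $-b<0$. Define
$$\kappa(\mu)=\int\log(1+\eta/b)\,d\mu(\eta)\in[-\infty,\infty).$$
This is the logarithmic growth rate of a gambler who always risks everything. If the support lies in $[0,\infty)$, put $\kappa(\mu)=+\infty$.

**Theorem 3.** *A one-dimensional SMMS has the $\varepsilon$-reachability property in $(0,\infty)$ if and only if it has modes $\mu_+$ and $\mu_-$, possibly equal, with $\bar\mu_+>0$ and $\kappa(\mu_-)\le0$.*

*Proof.* (Sufficiency.) Choose $\delta>0$ so small that $\delta L\le1/2$ and $E\log(1+\delta\eta)>0$ under $\mu_+$. The *growth policy* of [14] uses $\mu_+$ with $d(k)=\delta y(k)$. It is safe, and $y(k)\to\infty$ almost surely. Run it until $y>x_t$.

Then use $\mu_-$ with $d(k)=(y(k)-x_t)/b$. Each step multiplies the surplus $y-x_t$ by $1+\eta/b\ge0$, so the state never falls below $x_t$. The logarithm of the surplus is a random walk with mean step $\kappa(\mu_-)\le 0$, and its steps are not identically zero. Hence the surplus almost surely drops below $\varepsilon$.

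(Necessity.) Lemma 2 provides $\mu_+$. Suppose that $\kappa(\mu)>0$ for all modes. We show that $\inf_k y(k)>0$ almost surely under every almost surely safe policy.

Modes with $\kappa=+\infty$ never decrease $y$. Fix any other mode, and put $\xi=\eta/b$ and $X=\log(1+\xi)$. A safe step in this mode adds $\log(1+\lambda\xi)$ to $\log y$, where $\lambda=bd/y\in[0,1]$. It suffices to bound the partial sums of these increments from below.

For steps with $\lambda\le1/2$, concavity gives $\log(1+\lambda\xi)\ge2\lambda\log(1+\xi/2)$. The variable $\log(1+\xi/2)$ is bounded and has mean at least $\kappa/2$, so Lemma 1 applies.

For the other steps, choose $K$ such that $X''=\max(-K-X,0)$ has mean less than $\kappa/4$. Then $X'=X+X''$ is bounded and has mean at least $\kappa$. For $\lambda>1/2$,
$$\log(1+\lambda\xi)\ \ge\ \lambda X\ \ge\ \lambda(X'-\kappa/2)+(\kappa/4-X'').$$
The sums of the first terms are bounded below by Lemma 1. The sums of the second terms are bounded below by optional skipping and the strong law.

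If the property held, some policy would lead safely from $1$ into $(0,1/2)$ almost surely. Rescaling and repeating it would give $\inf_k y(k)=0$, a contradiction. ∎

**Example 1.** Take a single mode, uniform on $[-1,t]$. Then $\kappa=\log(1+t)-1$. The property holds in $(0,\infty)$ exactly when $1<t\le e-1$. In particular, it is not determined by the signs of the rates and of their mean.

## 5 Higher-Dimensional Dynamics

Fix an automaton with $m$ states and an even number $q$ of letters, and let $n\ge2m+q+5$. We construct a system $\mathcal M_0$ that depends only on the automaton and on $n$. We also construct a vector $v(u_0)$ that is computable from $u_0$.

**Theorem 4.** *Let $S$ be orthant-like, and let $\mathcal M=\mathcal M_0\cup\{v(u_0)\}$.*

a. *If no word is accepted from $u_0$, then $\mathcal M$ has the $\varepsilon$-reachability property in $S$.*

b. *If some word is accepted from $u_0$, then for every $x_t\in S$ and $\beta>0$ there is $x_s\in S$ from which every policy safely reaches $B(x_t,1)$ with probability at most $\beta$.*

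For (a), the controller moves to the target plus a surplus and gambles the surplus away, as in Theorem 3. Part (b) takes three steps.

1. An accepted word yields a sequence of random outcomes that cannot be simulated faithfully (Lemma 4).
2. Every occurrence of this sequence costs the controller a fixed amount, whatever it does (Lemma 5).
3. These costs outweigh the fluctuations of the logarithm of the wealth (Lemma 6).

### 5.1 The Construction

**The simulated machine.** A *configuration* is a pair $(p,u)$ with *phase* $p\in\{1,2\}$ and $u\in\Delta$. Define
$$Q_1=\{u\in\Delta:u\cdot e_1\le1/m\},\qquad Q_2=\Delta,$$
$$U_{1,a}(u)=A_au,\qquad U_{2,a}(u)=\begin{cases}u&a\text{ even},\\ u_0&a\text{ odd}.\end{cases}$$
If $u\in Q_p$, the configuration $(p,u)$ can *read* any letter $a$, and it then becomes $(3-p,U_{p,a}(u))$. If $u\notin Q_p$, it can read nothing. So phase 1 checks for acceptance and advances the automaton, and phase 2 may restart it.

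**Coordinates.** A state $y\in\mathbb R^n$ consists of:

- a *cash* coordinate $o$ and two *stakes* $g_1,g_2$;
- *tokens* $h_{1,a}$ for $a\in\Sigma$, and two further tokens $h_{2,0},h_{2,1}$;
- two *registers* $z_1,z_2\in\mathbb R^m$;
- $n-2m-q-5$ spare coordinates.

For $a\in\Sigma$, the symbol $h_{2,a}$ means $h_{2,\,a\bmod2}$. Boldface letters denote the corresponding unit vectors. Let $[u]_p$ be the vector with $u$ in register $p$ and zeros elsewhere. The configuration $(p,u)$ is encoded by the positive multiples of
$$\pi_p(u)=\mathbf g_p+[u]_p .$$

**Modes.** Put $r_a=2$ for even $a$ and $r_a=1/2$ for odd $a$. There are three kinds of mode.

*Bets.* For $p=1,2$ there is a noisy mode with rate $\mathbf h_{p,a}-\mathbf g_p$, where the letter $a$ is uniform on $\Sigma$.

*Transfers.* Define the affine functions
$$\tau_{p,a}(u)=-\mathbf h_{p,a}-[u]_p+\begin{cases}r_a\,\mathbf o&\text{if }p=2\text{ and }a\text{ is odd},\\ r_a\,\pi_{3-p}(U_{p,a}(u))&\text{otherwise}.\end{cases}$$
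There is a deterministic mode $\tau_{p,a}(u)$ for each $p$, each $a$ and each vertex $u$ of $Q_p$. There is one more transfer,
$$v(u_0)=\pi_1(u_0)-\mathbf o .$$

*Repairs.* For $1\le j\le n$ there are deterministic modes $4\mathbf o+e_j$ and $4\mathbf o-e_j$.

Let $\mathcal M_0$ consist of all these modes except $v(u_0)$. It does not depend on $u_0$.

### 5.2 Reaching the Target

**Lemma 3.** *Let $S$ be orthant-like and $y,x\in S$. Finitely many repairs lead safely from $y$ to $x+4\|x-y\|_1\mathbf o$.*

*Proof.* For each $j$ with $x_j>y_j$, run $4\mathbf o+e_j$ for time $x_j-y_j$. During these steps the state is at least $y$. Then, for each $j$ with $x_j<y_j$, run $4\mathbf o-e_j$ for time $y_j-x_j$. During these steps the state is at least $x$. ∎

*Proof of Theorem 4(a).* We may assume $x_s\ne x_t$. Lemma 3, followed by the mode $v(u_0)$, leads to $x_t+\rho\,\pi_1(u_0)$ for some $\rho>0$.

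We maintain a state of the form $x_t+\rho\,\pi_p(u)$, where $u=A_wu_0$ for some word $w$. No word is accepted, so $u\in Q_p$. Run bet $p$ for time $\rho$. If the letter drawn is $a$, the state becomes
$$x_t+\rho\,(\mathbf h_{p,a}+[u]_p).$$
Write $u=\sum_i\lambda_iu^{(i)}$ as a convex combination of the vertices of $Q_p$, and run each $\tau_{p,a}(u^{(i)})$ for time $\rho\lambda_i$. If $p=2$ and $a$ is odd, follow this by $v(u_0)$ for time $\rho/2$. The state is now
$$x_t+r_a\rho\;\pi_{3-p}(U_{p,a}(u)),$$
which again has the required form.

The state is at least $x_t$ throughout, so it is safe. Moreover $\log_2\rho$ performs a simple symmetric random walk. Almost surely $\rho$ eventually falls below $\varepsilon/2$. Since $\|\pi_p(u)\|\le2$, the state is then in $B(x_t,\varepsilon)$. ∎

### 5.3 The Cost of Deviating

In this subsection we assume that some word $w=w_1\cdots w_l$ is accepted from $u_0$.

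**Lemma 4.** *There is a word $\sigma$ that cannot be read from any configuration.*

*Proof.* Let $\omega=1\,w_10\,w_20\cdots w_l0\,0$, which has even length. Start in phase 2. The first letter of $\omega$ produces $(1,u_0)$. Unless it is blocked earlier, the machine meets the last letter in configuration $(1,A_wu_0)$, and $A_wu_0\notin Q_1$. So $\omega$ cannot be read from phase 2.

Take $\sigma=\omega\,0\,\omega$. Phases alternate, so one of the two copies of $\omega$ begins in phase 2. ∎

Fix such a word $\sigma=\sigma_1\cdots\sigma_N$.

**Wealth.** Define the linear functions
$$\ell(y)=o+g_1+g_2+\sum_{p,a} r_ah_{p,a}+(\text{sum of the spare coordinates}),$$
$$I_p(y)=\mathbf 1\cdot z_p-g_p-\sum_a h_{p,a},$$
where each token is counted once in the sums. The *wealth* of a state is
$$W(y)=\ell(y)+|I_1(y)|+|I_2(y)|.$$
It is continuous and positively homogeneous. For $y\ge0$ we have
$$g_p\le W(y),\qquad \|y\|_1\le4W(y).\tag{1}$$

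Consider runs in $[0,\infty)^n$ that start at a nonzero state. Let $W$ and $W'$ be the wealth before and after a step of duration $d$. We assign to the step a *cost* $c\ge0$.

- A transfer preserves $\ell$, $I_1$ and $I_2$, so $W'=W$. Its cost is $0$.
- A repair raises $\ell$ by at least $2d$ and changes $|I_1|+|I_2|$ by at most $d$, so $W'\ge W+d$. Its cost is $c=\log(W'/W)$. Note that $d\le W'(1-e^{-c})\le cW'$.
- A bet preserves $I_1$ and $I_2$. It must have $d\le g_p$, so $\theta=d/W$ lies in $[0,1]$. The ratio $W'/W$ is $1+\theta$ or $1-\theta/2$, with probability $1/2$ each. Its cost is $c=\min(\theta,1-\theta)$.

A bet is *big* if $\theta>1/2$, and *small* otherwise. Every bet has $|\log(W'/W)|\le\theta$, so the wealth stays positive. The cost of a step, and whether it is a big bet, are known before its outcome.

**Lemma 5.** *There is $\delta>0$ with the following property. Suppose that $N+1$ consecutive big bets of a run occur at steps $k_1<\dots<k_{N+1}$, and that the first $N$ of them draw the letters $\sigma_1,\dots,\sigma_N$. Then the total cost of all steps from $k_1$ to $k_{N+1}$ inclusive is at least $\delta$.*

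*Proof.* Suppose not. Take a sequence of such run segments whose total costs $C\le1$ tend to $0$, and scale each so that $W(y(k_1))=1$.

A big bet changes $\log W$ by at most $\log2$, and any other step changes it by at most its cost. So between times $k_1$ and $k_{N+1}$ the wealth lies in $[2^{-N}e^{-1},2^Ne]$. By (1), these states are uniformly bounded. A small bet lasts $cW$ and a repair lasts at most $cW'$. Hence the small bets and repairs have total duration $O(C)$, and the displacement they cause tends to zero.

Pass to a subsequence along which, for each $i$, the bet at step $k_i$ is a fixed bet $p_i$ and $y(k_i)$ converges to some $Y_i\ge0$. Put $\rho_i=W(Y_i)>0$.

*Each limit encodes a configuration.* The cost $1-\theta$ of the bet at step $k_i$ tends to zero, so its duration tends to $\rho_i$. Therefore the stake $g_{p_i}$ of $Y_i$ is at least $\rho_i=W(Y_i)$. All terms of $W(Y_i)$ are nonnegative, so all the other terms vanish, including $|I_1|$ and $|I_2|$. Thus
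$$Y_i=\rho_i\,\pi_{p_i}(u_i)\quad\text{for some }u_i\in\Delta .$$

*Successive limits follow the machine.* Fix $i\le N$, and write $p=p_i$ and $a=\sigma_i$. The cone generated by the transfer rates is finitely generated, hence closed. Passing to the limit therefore gives
$$Y_{i+1}=\rho_i\,(\mathbf h_{p,a}+[u_i]_p)+\tau,$$
where $\tau$ is a nonnegative combination of transfer rates.

No transfer produces a token, and every transfer except $v(u_0)$ consumes exactly one token at unit rate. All tokens of $Y_{i+1}$ are zero. So, apart from $v(u_0)$, the only transfers in $\tau$ are those of the form $\tau_{p,a}(\cdot)$, and their weights sum to $\rho_i$. As $\tau_{p,a}$ is affine, they add up to $\rho_i\tau_{p,a}(u)$ for some $u\in Q_p$.

The cash of $Y_{i+1}$ is also zero. So the weight of $v(u_0)$ is $\rho_i/2$ if $p=2$ and $a$ is odd, and is zero otherwise. In every case,
$$Y_{i+1}=\rho_i\,[u_i-u]_p+r_a\rho_i\;\pi_{3-p}(U_{p,a}(u)).$$
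Since $Y_{i+1}\ge0$, we have $u_i\ge u$. Both are probability vectors, so $u_i=u\in Q_p$. Hence $(p_i,u_i)$ can read $\sigma_i$, and it then becomes $(p_{i+1},u_{i+1})$.

It follows that $\sigma$ can be read from $(p_1,u_1)$, contradicting Lemma 4. ∎

**Lemma 6.** *There is a function $\psi$ with $\psi(R)\to0$ as $R\to\infty$ such that the following holds for every nonzero $y(0)\ge0$ and every policy. The probability of reaching $\{W\le W(y(0))/R\}$ without leaving $[0,\infty)^n$ is at most $\psi(R)$.*

*Proof.* Whether a step leaves $[0,\infty)^n$ does not depend on its outcome. We may therefore assume that the policy stops instead of taking such a step.

Let $X=\log(W'/W)$ for a bet. The number $t=\theta(1-\theta)/2$ lies in $[c/4,1/8]$, and $\log(1+t)\ge t/(1+t)$. Conditionally on the past,
$$E(X)=\tfrac12\log(1+t)\ge c/9 .$$
Let $0<\alpha\le1/9$. Using $|X|\le\theta$ and $e^s\le1+s+s^2$ for $|s|\le1$, we get
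$$E(e^{-\alpha X})\le1-\alpha c/9+\alpha^2\theta^2 .$$
For a small bet, $\theta^2\le c/2$, so $\alpha^2\theta^2\le\alpha c/18$. For a big bet, $\theta^2\le1$. Hence
$$E(e^{-\alpha X})\le\exp\bigl(-\alpha c/18+\alpha^2\,1_{\text{big bet}}\bigr).\tag{2}$$
Transfers and repairs have $X=c$, so they satisfy (2) as well.

Let $C_k$ be the total cost and $B_k$ the number of big bets before step $k$. By (2),
$$Z_k=\left(\frac{W(y(0))}{W(y(k))}\right)^{\alpha}\exp\bigl(\alpha\,(C_k/18-\alpha B_k)\bigr)$$
is a nonnegative supermartingale with $Z_0=1$.

By optional skipping, the letters drawn at the big bets form an i.i.d. uniform sequence, which we continue by fresh letters if necessary. Cut it into blocks of length $N+1$. Let $F_j$ be the number of blocks among the first $j$ that begin with $\sigma$. Then $F_j/j\to q^{-N}$ almost surely. Fix $\alpha$ so small that also $\alpha(N+1)<\delta q^{-N}/18$. The random variable
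$$D=\inf_{j\ge0}\bigl(\delta F_j/18-\alpha(N+1)(j+1)\bigr)$$
is almost surely finite. Its law depends on neither the policy nor $y(0)$.

Given $k$, take $j=\lfloor B_k/(N+1)\rfloor$. The first $j$ blocks occupy disjoint intervals of steps before $k$, so Lemma 5 gives $C_k\ge\delta F_j$. Thus $C_k/18-\alpha B_k\ge D$ for every $k$.

If $W(y(k))\le W(y(0))/R$ and $D\ge-\frac12\log R$, it follows that $Z_k\ge R^{\alpha/2}$. By the maximal inequality we may take
$$\psi(R)=P\bigl(D<-\tfrac12\log R\bigr)+R^{-\alpha/2}.\qquad∎$$

*Proof of Theorem 4(b).* Let $W_*$ be the supremum of $W$ on $B(x_t,1)$, and take $x_s=x_t+RW_*\,\mathbf o\in S$. Then $W(x_s)\ge RW_*$. By Lemma 6, every policy succeeds with probability at most $\psi(R)$, which is at most $\beta$ for large $R$. ∎

*Proof of Theorem 2.* By Theorem 4, $\mathcal M_0\cup\{v(u_0)\}$ has the property in $S$ if and only if no word is accepted from $u_0$. Apply this to the automata of Theorem 1, for which $2m+q+5$ equals $25$ and $63$, respectively. The two bets are uniform on $q$ points and on two points. ∎

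The quantification over all starting points and targets is not the source of undecidability.

**Corollary 1.** *Let $\mathcal M_0$ be the system constructed for Theorem 2, and fix $S=(0,\infty)^n$ and $x_s=2(\mathbf 1+4n\,\mathbf o)$. It is undecidable, given $v$, whether $\mathcal M_0\cup\{v\}$ can safely reach $B(\mathbf 1,1)$ from $x_s$ almost surely. The same is true of reaching it with probability arbitrarily close to one.*

*Proof.* Take $v=v(u_0)$. If no word is accepted, both answers are positive by Theorem 4(a).

Conversely, suppose that the ball can be reached with probability arbitrarily close to one. From any point of the ball, Lemma 3 and the repair $5\mathbf o$ lead exactly to $x_s/2$. By scaling, every point $2^{-j}x_s$ can then be reached with probability arbitrarily close to one. By Lemma 6, no word is accepted. ∎

## 6 Algorithms

For finitely supported modes, the problem becomes tractable again when the safety set is given by at most one linear inequality. We begin with the whole space, where the criterion extends to many other distributions. An *atom* of a mode is a rate vector of positive probability.

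**Theorem 5.** *Let $H$ be the linear span of the means and atoms of all modes, and assume $\dim H\ge n-2$. Then $\mathcal M$ has the $\varepsilon$-reachability property in $\mathbb R^n$ if and only if the union of the supports positively spans.*

The assumption always holds for $n\le2$. The directions outside $H$ have to be controlled by the noise alone, and in a short time, so that the drift inside $H$ stays small. The next lemma does this.

**Lemma 7.** *Let $\xi$ be a bounded random vector in $\mathbb R$ or $\mathbb R^2$, with mean zero and identity covariance. For every $T>0$ there is $r>0$ with the following property. For $\|w_0\|\le r$ and $0<s<1$, some policy for the process $w_{k+1}=w_k+d_k\xi_{k+1}$ stops after finitely many steps, has total duration at most $T$, and ends with $\|w\|\le s$ with probability at least $1/(1+\log(2/s))$.*

*Proof.* Put $\phi(w)=\log(1/\|w\|)+\|w\|^{1/4}$, which we also regard as a function of $\|w\|$. On $0<\|w\|\le1$ it is radially decreasing and at least $1$. There its Laplacian is at least $\frac1{16}\|w\|^{-7/4}$, and its third derivatives are $O(\|w\|^{-3})$.

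We use the duration $d=\|w\|^{3/2}$. For small $\|w\|$, Taylor's formula gives
$$E\phi(w+d\xi)-\phi(w)\ge\tfrac1{32}\|w\|^{5/4}-O(\|w\|^{3/2}).$$
So there is $r_0\in(0,1/2)$ such that $0<\|w\|\le r_0$ implies
$$d\|\xi\|\le\tfrac12\|w\|,\qquad 2d\,\phi(w)\le1,\qquad E\phi(w+d\xi)-\phi(w)\ge2d\,\phi(w)^2.\tag{3}$$
Decrease $T$ so that $T\le1/\phi(r_0)$, and choose $r\le r_0$ with $T\phi(r)\ge2$. We may assume $\|w_0\|>s$.

Let $t_k=\sum_{i<k}d_i$ and $G_k=(T-t_k)\phi(w_k)$. Stop as soon as $G_k\le1$ or $\|w_k\|\le s$. Before stopping, $\phi(w_k)>1/T\ge\phi(r_0)$, and induction using the first inequality of (3) gives $\|w_k\|\le r_0$. The second inequality gives $T-t_{k+1}\ge1/(2\phi(w_k))>0$. The third then gives
$$E(G_{k+1}-G_k\mid\text{past})=(T-t_{k+1})\bigl(E\phi(w_k+d_k\xi)-\phi(w_k)\bigr)-d_k\phi(w_k)\ge0 .$$

Every step lasts at least $s^{3/2}$, so the number of steps is bounded. If the process stops with $\|w\|\le s$, then $\|w\|\ge s/2$, and so $G\le1+\log(2/s)$. Otherwise it stops with $G\le1$. As $G_0\ge2$, optional stopping gives the bound. ∎

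*Proof of Theorem 5.* Necessity is Lemma 2. For sufficiency, let the target be $B(0,\varepsilon)$ with $\varepsilon<1$.

We find constants $K>1$ and $p_0>0$ with the following property. For every $R\ge2$, from every state of norm at most $R$, there is a finite *round* that surely ends at norm at most $KR$ and reaches the target with probability at least $p_0/\log R$. This suffices. Play successive rounds with $R_j=K^jR_0$. Since $\sum_j1/\log R_j=\infty$, one of them succeeds almost surely.

Choose a basis $b_1,\dots,b_h$ of $H$ consisting of means and atoms, and put $y_*=-\sum_ib_i$. Let $\Pi:\mathbb R^n\to\mathbb R^{n-h}$ be linear with kernel $H$.

A *sweep* of duration $d$ runs each mode once for time $d$. It moves the state by $d\zeta$, where $\|\zeta\|\le\gamma L$ and $E(\Pi\zeta)=0$. The covariance of $\Pi\zeta$ is nonsingular, since otherwise all supports would lie in a hyperplane through the origin. We normalize $\Pi$ so that this covariance is the identity.

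There are $\beta>0$ and $K_1\ge1$ such that every $y\in B(y_*,2\beta)$ can be written as
$$y=-\sum_it_ib_i+y^\perp,\qquad 0\le t_i\le2,\qquad\|y^\perp\|\le K_1\|\Pi y\|.\tag{4}$$
If $h<n$, take $r$ from Lemma 7 for $\xi=\Pi\zeta$ and $T=\beta/(\gamma L)$. If $h=n$, take $r=1$.

Scale by $1/R$, so that $\|y\|\le1$ and the target has radius $\varepsilon/R$. The round has three stages, and it is abandoned as soon as one of them fails.

1. Write $y_*-y$ as a nonnegative combination, with bounded coefficients, of a fixed finite set of support points. For each of these points, run a mode whose support contains it, using its coefficient as the duration. With probability bounded below, every rate drawn is so close to the intended point that the new state satisfies $\|y-y_*\|<\beta$ and $\|\Pi y\|\le r$.

2. If $h<n$, apply Lemma 7 to $\Pi y$, using sweeps and $s=\varepsilon/(2K_1R)$. The state remains in $B(y_*,2\beta)$. With probability at least $1/(1+\log(4K_1R/\varepsilon))$, it ends with $\|y^\perp\|\le\varepsilon/(2R)$ in (4).

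3. Cancel the terms $-t_ib_i$ in (4) one at a time. If $b_i$ is an atom, run its mode for time $t_i$; with a fixed positive probability the cancellation is exact. If $b_i$ is a mean, run its mode in many equal steps of total duration $t_i$. By Chebyshev's inequality, the error is less than $\varepsilon/(2nR)$ with probability at least $1/2$.

If all stages succeed, the state is in the target. The total duration is bounded independently of $R$, which gives $K$. The product of the three probability bounds gives $p_0$. ∎

**Example 2.** Let $n\ge3$. Take one mode that is uniform on the unit sphere in the first three coordinates, together with the deterministic modes $\pm e_j$ for $j>3$. The supports positively span, and $\dim H=n-3$.

Let $w$ consist of the first three coordinates of the state. The function $\min(1,1/\|w\|)$ is superharmonic on $\mathbb R^3$, so it yields a supermartingale under every policy. From $\|w\|=2$, the ball $B(0,1)$ is reached with probability at most $1/2$. Hence the bound $n-2$ in Theorem 5 is sharp.

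**Theorem 6.** *An SMMS with finitely supported modes has the $\varepsilon$-reachability property in $\{y:y_1>0\}$ if and only if its atoms positively span and the mean of some mode has a positive first coordinate.*

*Proof.* Necessity is Lemma 2. For sufficiency, we describe a safe and almost surely finite attempt that ends exactly at $x_t$ with a probability bounded below independently of the current state $y$. Repeating it proves the theorem.

Put $R=\max(\|y\|,\|x_t\|)$. Let $\mu_+$ be a mode whose mean has first coordinate $\nu>0$. Apply the growth policy of Theorem 3 to the first coordinate until $y_1\ge R$. Throughout, $y_1\le2R$, so by optional stopping the expected duration is at most $2R/\nu$. With probability at least $1/2$, the resulting state $y'$ therefore has $\|y'\|\le(1+4L/\nu)R$. Otherwise, abandon the attempt.

Let $a$ be an atom with the least first coordinate, so that $a_1<0$, and put $y''=x_t-Ra$. On the segment from $y'$ to $y''$, the first coordinate is at least $\min(1,|a_1|)R$. Write $y''-y'=\sum_bt_b\,b$, where $b$ ranges over the atoms and $0\le t_b=O(R)$.

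Repeat the following $J$ times: for each atom $b$, run a mode having that atom for time $t_b/J$. Abandon the attempt if the rate drawn is not $b$. The state stays within $O(R/J)$ of the segment, so some $J$ depending only on $\mathcal M$ makes every step safe for every outcome. With probability bounded below, the state arrives at $y''$.

Finally, run a mode having the atom $a$ for time $R$. This is safe because $a_1$ is minimal, and it ends at $x_t$ whenever $a$ is drawn. ∎

**Corollary 2.** *For modes given as finite lists of rational rates and probabilities, the $\varepsilon$-reachability property in $\mathbb R^n$, or in a rational open half-space, is decidable in polynomial time.*

*Proof.* Test whether each $\pm e_j$ is a nonnegative combination of the atoms, using $2n$ linear programs. If not, the property fails by Lemma 2. If so, then $H=\mathbb R^n$, and the property holds in $\mathbb R^n$ by Theorem 5. For a half-space, apply Theorem 6 after an affine change of coordinates. It remains only to check whether some mean points strictly inward. ∎

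## 7 Conclusion

In a bounded, open, connected safety set, the $\varepsilon$-reachability property depends only on the mean rates [14]. In an unbounded set, noise can carry the system against its drift. In the orthant of dimension at least 25, whether it does so is undecidable, even when all but one deterministic mode is fixed.

Our hard instances are exactly critical, since staking everything has logarithmic growth rate zero. They also use deterministic and finitely supported modes. We make no claim about instances whose answer is stable under perturbation, or about orthant instances in which every mode has a density. We also leave open the orthant in dimensions 2 to 24, the orthant with a single noisy mode, and a criterion for the whole space when $\dim H\le n-3$.
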